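# Augmented Lagrangian Methods for Low-Rank Semidefinite Programming without Dual Localization or Primal Uniqueness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ding, Lu and Yang proved that the augmented Lagrangian subproblems of a semidefinite program (SDP) inherit low rank, strict complementarity and quadratic growth, and that gradient descent solves their Burer–Monteiro factorizations at a local linear rate. They assume a unique primal solution and a multiplier close to a strictly complementary dual solution. We first enlarge their set of multipliers from a ball of radius of order $\min\{\rho,1\}$ to a tube of width of order $\min\{\rho,\sqrt\rho\}$, where $\rho$ is the penalty. This order is optimal. We then show that the complete method needs neither assumption when it takes a fixed number of gradient steps per multiplier update. If a strictly complementary pair exists, every run started near a maximum-rank solution converges linearly. The initial multiplier may be near any dual solution, or arbitrary if the penalty is large and the primal start is correspondingly accurate. With one extra column in the factor, almost every such run converges to a strictly complementary pair, so dual localization becomes a conclusion. For over-parametrized factors, the existence of such a pair is also necessary.

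## 1 Introduction

Many large semidefinite programs have solutions of low rank. A successful way to exploit this is to run the augmented Lagrangian method (ALM) and write the matrix variable of each subproblem as $FF^\top$ with a thin factor $F$. This scheme, ALM-BM, goes back to Burer and Monteiro [2]. It needs little memory, but its subproblems are nonconvex.

Ding, Lu and Yang [5] gave a local theory of these subproblems. Suppose the SDP has a unique primal solution and a strictly complementary dual solution $y_\star$. Their Theorem 1 shows that, for multipliers near $y_\star$, the subproblem has a unique solution of the same rank, is strictly complementary, and has uniform quadratic growth. Their Theorem 2 gives local linear convergence of gradient descent on one such subproblem. They leave the complete method with inexact solves to future work.

**Challenges: dual localization and primal uniqueness.** Examples in [5] show that inheritance can fail when the primal solution is not unique. It can also fail arbitrarily close to a dual solution that is not strictly complementary. Running ALM for longer does not cure the second failure, since exact ALM can reach such a dual solution from an open set of multipliers (Proposition 2). This raises two questions.

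> *For how large a set of multipliers do the subproblems inherit the regularity of the SDP?*
>
> *Does ALM-BM with gradient steps converge linearly even where inheritance fails?*

**Our contribution.**

- **Inheritance on a tube of optimal width.** Theorem 1 proves the conclusions of [5, Theorem 1] on a tube of width $c\min\{\rho,\sqrt\rho\}$ around any compact set of strictly complementary dual solutions. The radius in [5] stays bounded as $\rho\to\infty$. Proposition 1 shows that our order is optimal.
- **Linear convergence without uniqueness or dual localization.** Theorem 2 treats ALM-BM with the classical multiplier update and any fixed number of gradient steps per subproblem. Its only assumption on the SDP is that a strictly complementary pair exists. Every run in the stated regions reaches accuracy $\varepsilon$ after $O(\log(1/\varepsilon))$ gradient evaluations in total.
- **Selection of a strictly complementary pair.** If the factor is over-parametrized, almost every such run has a strictly complementary limit. When the primal solution is unique, all late subproblems then have the properties in Theorem 1. Proposition 4 shows that the existence of a strictly complementary pair is necessary.

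As in [5], the primal initialization is local. The rate is uniform near a strictly complementary pair, and in general it depends on the run.

**Paper organization.** Section 2 fixes the setting. Section 3 treats the subproblems and Section 4 the complete method. Each of these two sections states its theorem, proves it, and then examines its assumptions. Section 5 concludes.

### 1.1 Related work

**Growth of the factorized problem.** Besides [5], the closest structural result is due to Ding [4]. For over-parametrized factors, and without uniqueness, he shows that strict complementarity is equivalent to quadratic growth of the factorized augmented Lagrangian at a maximum-rank solution. The multiplier there is fixed and optimal, with slack of maximum rank. We use his description of the optimal factors. Our multipliers move, and may start where quadratic growth fails. For ALM-BM itself, the recent fixed-rank convergence theorem in [12] concerns accumulation points.

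**Strict complementarity and its selection.** Convex ALM converges linearly under strict complementarity when its subproblems are solved accurately enough [3, 13]. ADMM and PDHG converge linearly when their limit is strictly complementary; see [6] and its references. Ding and Yang [7] designed a PDHG variant with a log-determinant kernel that selects such a limit and converges linearly. Their result is global and uses $n\times n$ spectral decompositions. Ours is local in the primal variable and concerns plain low-rank gradient steps.

**ALM for nonlinear programs.** Under linear independence of the constraint gradients and second-order sufficiency, the admissible set of multipliers grows with the penalty [1]. Linear independence can be dropped near a multiplier that satisfies second-order sufficiency [8] or is noncritical [9]. Critical multipliers attract Newton's method and slow it down [10]. Our setting allows dependent gradients, nonisolated solutions and critical multipliers together.

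## 2 Preliminaries: Basic setup and strict complementarity

### 2.1 Basic setup and notation

Given $C\in\mathbb S^n$, $b\in\mathbb R^m$ and a linear map $\mathcal A:\mathbb S^n\to\mathbb R^m$, consider

$$\min\{\langle C,X\rangle:\ \mathcal AX=b,\ X\succeq0\},\tag{P}$$

$$\max\{\langle b,y\rangle:\ Z(y):=C-\mathcal A^*y\succeq0\}.\tag{D}$$

We assume throughout that both problems attain the same optimal value $p_\star$. For $\rho>0$, the ALM subproblem is

$$\min_{X\succeq0}\ \mathcal L_\rho(X,y):=\langle C,X\rangle+\langle y,b-\mathcal AX\rangle+\tfrac\rho2\|b-\mathcal AX\|^2.\tag{AL-P}$$

For $F\in\mathbb R^{n\times r}$, put $R(F)=b-\mathcal A(FF^\top)$. The gradient of $F\mapsto\mathcal L_\rho(FF^\top,y)$ is $2Z(y+\rho R(F))F$. Fix an integer $K\ge1$ and a stepsize $\eta>0$. We study the iteration

$$\begin{aligned}
&F_{t,0}=F_t,\qquad F_{t,k+1}=F_{t,k}-2\eta Z\big(y_t+\rho R(F_{t,k})\big)F_{t,k}\quad(0\le k<K),\\
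&F_{t+1}=F_{t,K},\qquad y_{t+1}=y_t+\rho R(F_{t+1}).
\end{aligned}\tag{ALM-GD}$$

We write $z_t=(F_t,y_t)$ and $z_{t+1}=\Psi(z_t)$.

**Notation.** The norm $\|\cdot\|$ is Euclidean or Frobenius, and $\|\cdot\|_{\rm op}$ is the operator norm. The orthogonal projector onto a subspace $\mathcal V$ is $P_{\mathcal V}$. A sequence *converges linearly* if its distance to its limit is $O(\theta^t)$ for some $\theta<1$. We write $a\lesssim b$ for $a\le\text{const}\cdot b$, and specify in each section what the constants depend on. Finally,

$$J_F\xi=\mathcal A(F\xi^\top+\xi F^\top),\qquad J_F^*w=2(\mathcal A^*w)F.$$

### 2.2 Strict complementarity and the solution sets

Let $X_\star$ be a solution of (P) of maximum rank $r_\star$. Let the columns of $V$ be an orthonormal basis of its range, and put $Q=I-VV^\top$. By averaging, every solution has range inside $\operatorname{range}V$. For $r\ge r_\star$, define

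$$\begin{gathered}
\mathcal M=\{F\in\mathbb R^{n\times r}:\operatorname{range}F=\operatorname{range}V,\ R(F)=0\},\\
\mathcal Y=\{y:Z(y)V=0\},\qquad\mathcal N=\{w:(\mathcal A^*w)V=0\}.
\end{gathered}$$

The affine space $\mathcal Y$ is parallel to $\mathcal N$ and contains all dual solutions. Every $y'\in\mathcal Y$ has $\langle b,y'\rangle=p_\star$, so

$$\mathcal L_\rho(X,y)-p_\star=\langle Z(y'),X\rangle+\langle y-y',b-\mathcal AX\rangle+\tfrac\rho2\|b-\mathcal AX\|^2.\tag{1}$$

In particular, $\mathcal M$ is the set of factors of maximum-rank solutions. Every point of $\mathcal M\times\mathcal Y$ is fixed by $\Psi$.

An optimal pair $(X,y)$ is *strictly complementary* if $\operatorname{rank}X+\operatorname{rank}Z(y)=n$. This happens exactly when $X$ has maximum rank and $y$ belongs to

$$\mathcal Y_{\rm sc}=\{y\in\mathcal Y:\ Z(y)\succeq\lambda Q\text{ for some }\lambda>0\},$$

which is relatively open in $\mathcal Y$. Following [5], we call (P) *primal simple* if such a pair exists and $X_\star$ is the only primal solution.

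The manifold statement in the next lemma is also in [4, Lemma 3.4].

**Lemma 1.** *The set $\mathcal M$ is a smooth embedded manifold. At $F\in\mathcal M$, its tangent space is $\mathcal T_F=\{\xi:Q\xi=0,\ J_F\xi=0\}$, and $\ker J_F^*=\mathcal N$.*

*Proof.* Write $F=VB$. The map $B\mapsto BB^\top$ is a submersion on matrices of full row rank, and $\mathcal M$ corresponds to the preimage of the affine space $\{S:\mathcal A(VSV^\top)=b\}$. This gives the first two claims. The last follows from $\operatorname{range}F=\operatorname{range}V$. ∎

## 3 Low-rankness and growth of (AL-P) on a tube of optimal width

**Theorem 1.** *Suppose (P) is primal simple, and let $\mathcal C\subset\mathcal Y_{\rm sc}$ be compact. There is $c>0$, independent of $\rho$, such that the following hold whenever*

$$\rho>0,\qquad y=y'+\omega,\qquad y'\in\mathcal C,\qquad\omega\in\mathcal N^\perp,\qquad\|\omega\|\le c\min\{\rho,\sqrt\rho\}.$$

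1. *Primal simplicity and low rank: (AL-P) has a unique solution $X_{y,\rho}$, of rank $r_\star$. The slack at $y^+=y+\rho(b-\mathcal AX_{y,\rho})$ has rank $n-r_\star$.*
2. *Quadratic growth: for every $X\succeq0$,*
$$\mathcal L_\rho(X,y)-\mathcal L_\rho(X_{y,\rho},y)\ge\frac{c}{\operatorname{tr}X+1/\rho}\,\|X-X_{y,\rho}\|^2.$$

**Remark 1 (Comparison).** Taking $\mathcal C$ to be a neighborhood of $y_\star$ in $\mathcal Y$ recovers [5, Theorem 1] up to constants. The new step is the bound on $\|y^+-y'\|$ below, which replaces nonexpansiveness of the dual update. The remaining steps follow the plan of [5].

### 3.1 Proof of Theorem 1

Constants here depend only on the data and $\mathcal C$, and we take $c\le1$. Choose $\lambda>0$ with $Z(y')\succeq\lambda Q$ on $\mathcal C$. Write $\mathcal A_U(S)=\mathcal A(USU^\top)$. The map $\mathcal A_V$ is injective, because a kernel element $S$ would make $X_\star+\tau VSV^\top$ optimal for small $\tau$.

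*Existence.* By (1), both $\langle Z(y'),X\rangle$ and $\mathcal AX$ are bounded on each sublevel set of (AL-P). A recession direction therefore has the form $VSV^\top$ with $\mathcal A_V(S)=0$, and so vanishes. Hence a minimizer $X_y$ exists. With $y^+=y+\rho(b-\mathcal AX_y)$, optimality gives $Z(y^+)\succeq0$ and $Z(y^+)X_y=0$.

*Location of $y^+$.* We have

$$\tfrac1\rho\langle y^+-y',y^+-y\rangle=\langle Z(y^+)-Z(y'),X_y-X_\star\rangle\le-\langle Z(y^+),X_\star\rangle\le0.$$

Thus $\|y^+-y\|\le\|\omega\|$, which gives $\|b-\mathcal AX_y\|\le c$. The same inequality gives

$$\|y^+-y'\|^2+\rho\langle Z(y^+),X_\star\rangle\le\langle\omega,y^+-y'\rangle.\tag{2}$$

The map $w\mapsto(\mathcal A^*w)V$ has kernel $\mathcal N$, and $\omega\perp\mathcal N$. The right side of (2) is therefore

$$\lesssim\|\omega\|\,\|Z(y^+)V\|\lesssim\|\omega\|\sqrt{\|Z(y^+)\|_{\rm op}\,\langle Z(y^+),X_\star\rangle}.$$

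Young's inequality yields

$$\|y^+-y'\|^2\lesssim\|Z(y^+)\|_{\rm op}\|\omega\|^2/\rho\lesssim c^2(1+\|y^+-y'\|).$$

Hence $\|y^+-y'\|\lesssim c$.

*Rank.* For small $c$, the matrix $Z(y^+)$ has $n-r_\star$ eigenvalues of size at least $\lambda/2$. By the Davis–Kahan theorem, the span of its other eigenvectors has an orthonormal basis $U$ with $\|U-V\|\lesssim c$. So $\|S\|\lesssim\|\mathcal A_U(S)\|$ for all $S$. Complementarity gives $X_y=US_yU^\top$, and $\mathcal A_U(S_y-V^\top X_\star V)=O(c)$. Thus $S_y\succ0$ for small $c$, and $\ker Z(y^+)=\operatorname{range}U$.

*Growth and uniqueness.* The objective gap at $X\succeq0$ equals

$$\langle Z(y^+),X\rangle+\tfrac\rho2\|\mathcal A(X-X_y)\|^2.$$

Let $X'=UU^\top XUU^\top$. Positive semidefiniteness gives

$$\|X-X'\|^2\le2\operatorname{tr}(X)\operatorname{tr}\big((I-UU^\top)X\big)\le\tfrac4\lambda\operatorname{tr}(X)\langle Z(y^+),X\rangle.$$

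Also $\|X'-X_y\|\lesssim\|\mathcal A(X'-X_y)\|\lesssim\|\mathcal A(X-X_y)\|+\|X-X'\|$. These bounds prove part 2, which implies uniqueness. ∎

### 3.2 Sensitivity of assumptions in Theorem 1

**Proposition 1 (The width is optimal).** *There is a primal simple SDP with $0\in\mathcal Y_{\rm sc}$ such that, for every $\rho>0$, part 1 of Theorem 1 fails at some $y\in\mathcal N^\perp$ with $\|y\|\le12\min\{\rho,\sqrt\rho\}$.*

*Proof.* Take $C=\operatorname{diag}(0,1,1)$, $\mathcal AX=(X_{11},X_{12},X_{22}-X_{33})$ and $b=(1,0,0)$. The unique solution is $e_1e_1^\top$, we have $0\in\mathcal Y_{\rm sc}$, and $\mathcal N$ is the third coordinate axis.

For $\rho\le1$, take $y=(-\rho,0,0)$. Then $X=0$ solves (AL-P).

For $\rho\ge1$, put $a=\sqrt{2/\rho}$, $f=(1,a,0)^\top$, and

$$y=(-2a^2,(4+\rho)a,0),\qquad X=ff^\top+\rho^{-1}e_3e_3^\top.$$

Then $y+\rho(b-\mathcal AX)=(-2a^2,4a,-1)$. Its slack is $2qq^\top$ with $q=(a,-1,0)^\top$, and it annihilates $X$. So the rank-two matrix $X$ solves (AL-P). ∎

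**Proposition 2 (Exact ALM need not localize).** *There is a primal simple SDP and an open set of initial multipliers from which, for every $\rho$, all subproblems of exact ALM after the first violate strict complementarity.*

*Proof.* Let $n\ge2$, let $\mathcal A$ be the identity on $\mathbb S^n$, and take $C=0$ and $b=e_1e_1^\top$. From any $y_0\succ0$, exact ALM gives $X_1=b+y_0/\rho$ and $y_1=0$. Every later subproblem has solution $b$ and slack $0$. ∎

An appendix of [5] shows that over-parametrized gradient descent can converge sublinearly on this very subproblem. The next section shows that truncating the inner solves avoids the difficulty.

## 4 Linear convergence of (ALM-GD) and selection of strict complementarity

Fix $r\ge r_\star$, a factor $F_\star\in\mathbb R^{n\times r}$ of $X_\star$, and $K\ge1$. We consider two settings, each with a constant $c>0$.

**(A) Any penalty and any dual solution.** Let $\rho>0$, let $y^\flat$ be any solution of (D), and suppose

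$$\eta\big(2\|Z(y^\flat)\|_{\rm op}+4\rho\|\mathcal A\|_{\rm op}^2\|X_\star\|_{\rm op}\big)<1.\tag{3}$$

A start is *admissible* if $\|F_0-F_\star\|\le c$ and $\|y_0-y^\flat\|\le c$.

**(B) Large penalty and a distant multiplier.** Fix $y_\star\in\mathcal Y_{\rm sc}$ and $\kappa>0$ with $4\kappa\|\mathcal A\|_{\rm op}^2\|X_\star\|_{\rm op}<1$. Let $\rho\ge1/c$ and $\eta=\kappa/\rho$. A start is *admissible* if

$$\|F_0-F_\star\|\le c/\sqrt\rho,\qquad\|y_0-y_\star\|\le c\sqrt\rho.$$

**Theorem 2.** *Suppose (P) and (D) have a strictly complementary pair. In each setting there is $c>0$, independent of $\rho$ in setting (B), such that the following hold.*

1. *Linear convergence: from every admissible start, (ALM-GD) converges linearly to a point $\bar z=(\bar F,\bar y)\in\mathcal M\times\mathcal Y$. In particular, $F_tF_t^\top$ converges linearly to a solution of (P).*
2. *Selection: if $r>r_\star$, then $(\bar F\bar F^\top,\bar y)$ is a strictly complementary optimal pair for Lebesgue almost every admissible $(F_0,y_0)$.*
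3. *Inheritance: if $r>r_\star$ and (P) is primal simple, then for almost every admissible start the conclusions of Theorem 1 hold at $y_t$ for all large $t$, with a constant independent of $t$.*
4. *Uniform rate: in setting (A) with $y^\flat\in\mathcal Y_{\rm sc}$, there are $c'>0$ and $\theta<1$ such that every admissible start has $\bar y\in\mathcal Y_{\rm sc}$ and $\|z_t-\bar z\|\le c'\theta^t\operatorname{dist}(z_0,\mathcal M\times\mathcal Y)$.*

**Remark 2 (Assumptions).** The theorem needs no uniqueness, Slater condition or nondegeneracy. In setting (B), any given $y_0$ meets the dual requirement once $\rho$ is large. Part 1 asserts that $\bar y$ is a multiplier of the factorized problem. Its dual feasibility is asserted in parts 2 and 4.

**Remark 3 (Proof technique).** Nonconvexity causes errors in the usual convex potential argument. Within distance $\epsilon$ of a dual solution, a suitable potential reduces these errors to $\epsilon^2$ times the squared distance to $\mathcal M$. Moving the reference multiplier slightly toward $\mathcal Y_{\rm sc}$ then absorbs them and gives convergence. A second quantity is almost conserved along any sublinear run, and this rules such runs out.

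Replacing $(C,y,\rho,\eta)$ by $(C/\rho,y/\rho,1,\rho\eta)$ leaves the factors $F_t$ unchanged. We therefore take $\rho=1$ in Sections 4.1–4.4.

### 4.1 Local estimates and a potential function

Fix $Z^\flat\succeq0$ with $Z^\flat V=0$. Put $J_0=J_{F_\star}$ and

$$H_0\xi=2Z^\flat\xi+J_0^*J_0\xi,$$

and assume $\eta\|H_0\|_{\rm op}<1$. Let $P$ be the orthogonal projector onto the range of $H_0$. Both $\xi\mapsto Z^\flat\xi$ and $J_0$ vanish on $\ker H_0$. For small $\epsilon>0$, define

$$\mathcal U_\epsilon=\{(F,y):\|F-F_\star\|\le\epsilon,\ \|Z(y)-Z^\flat\|\le\epsilon\}.$$

In Sections 4.1–4.3, all constants and the meaning of "small" depend only on $(\mathcal A,b,F_\star,Z^\flat,K,\eta)$. They do not depend on $\epsilon$, or on $C$, which enters the estimates only through $Z(y)$.

The nearest-point map $\pi$ onto $\mathcal M$ is smooth near $F_\star$. Its derivative at a point of $\mathcal M$ is the tangent projector. At $(F,y)\in\mathcal U_\epsilon$, we write

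$$\begin{gathered}
\Delta=F-\pi(F),\qquad J=J_{\pi(F)},\qquad R=R(F),\qquad\hat Z=Z(y+R),\qquad g=2\hat ZF,\\
d=\|\Delta\|,\qquad s=\|g\|+\|R\|,\qquad\sigma=s+\epsilon d.
\end{gathered}$$

Let $\omega\in\mathcal N^\perp$ be such that $y-\omega\in\mathcal Y$. A subscript $t$ denotes evaluation at $z_t$. The quantities $d$, $s$, $J-J_0$ and $\hat Z-Z^\flat$ are all $O(\epsilon)$. Direct expansion gives

$$R=-J\Delta-\mathcal A(\Delta\Delta^\top),\qquad g=2\hat Z\Delta-J^*(\omega+R).\tag{4}$$

**Lemma 2.** *On $\mathcal U_\epsilon$,*

$$d\lesssim\|QF\|+\|R\|,\tag{5}$$

$$\|P\Delta\|+\|\omega\|\lesssim\sigma,\tag{6}$$

$$\|\pi(F-\eta g)-\pi(F)\|\lesssim(d+s)\sigma.\tag{7}$$

*Proof.* Let $\mathcal T=\mathcal T_{\pi(F)}$. By Lemma 1, the map $\xi\mapsto(P_{\mathcal T}\xi,Q\xi,J\xi)$ is injective, uniformly near $F_\star$. It sends $\Delta$ to $(0,QF,-R+O(d^2))$. This proves (5).

Next consider the linear map

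$$(\xi,w)\mapsto(H_0\xi-J_0^*w,\ J_0\xi)\quad\text{on }\mathbb R^{n\times r}\times\mathcal N^\perp.\tag{8}$$

Its kernel is $\ker H_0\times\{0\}$. Indeed, at a kernel element, pairing the first component with $\xi$ gives $H_0\xi=0$, and then $w=0$ by Lemma 1. By (4), the image of $(\Delta,\omega)$ is $O(\sigma+\epsilon\|\omega\|)$. This proves (6).

For $\xi\in\mathcal T$ we have $J\xi=0$ and $Z(y-\omega)\xi=0$. Hence (4) gives $\langle g,\xi\rangle=-2\langle\Delta,\mathcal A^*(\omega+R)\xi\rangle$, so $\|P_{\mathcal T}g\|\lesssim d\sigma$. Now (7) follows from

$$\pi(F-\eta g)-\pi(F)=-\eta P_{\mathcal T}g+O(d\|g\|+\|g\|^2).\qquad∎$$

We record some consequences for an outer step from $z_t\in\mathcal U_\epsilon$. The inner iterates lie in $\mathcal U_{O(\epsilon)}$, where the Hessian in $F$ is $H_0+O(\epsilon)$. The $k$th inner gradient is therefore $(I-\eta H_0)^kg_t+O(\epsilon\|g_t\|)$. Moreover, $\sum_{k<K}(I-\eta H_0)^k\succeq I$ and $R_t=y_{t+1}-y_t+O(\|F_{t+1}-F_t\|)$. With $s_{t,k}$ the value of $s$ at $(F_{t,k},y_t)$, it follows that

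$$\|F_{t,k}-F_t\|+s_{t,k}\lesssim s_t,\qquad s_t\lesssim\|z_{t+1}-z_t\|\lesssim s_t.\tag{9}$$

Summing (7) over the inner steps gives

$$\|\pi(F_{t+1})-\pi(F_t)\|\lesssim(d_t+s_t)\sigma_t\le\sigma_t^2/\epsilon.\tag{10}$$

Since $\operatorname{range}J=\mathcal N^\perp$, (4) also gives

$$P_{\mathcal N}(y_{t+1}-y_t)=-P_{\mathcal N}\mathcal A(\Delta_{t+1}\Delta_{t+1}^\top).\tag{11}$$

For $y'\in\mathcal Y$, define

$$\phi(F)=\tfrac14\big(\|\Delta\|^2+\|P\Delta\|^2\big),\qquad E_t(y')=\frac{\phi(F_t)}{K\eta}+\frac12\|y_t-y'\|^2.$$

Sums of squared primal and dual distances are standard for convex linearized ALM [16]. The feature needed here is that directions in $\ker H_0$ receive half the weight of the others.

**Lemma 3 (Descent).** *There are $c_1\ge1$ and $c_2>0$ with the following property. If $z_t\in\mathcal U_\epsilon$, $y'\in\mathcal Y$, and $Z(y')\succeq\gamma Q$ with $c_1\epsilon^2\le\gamma\le1$, then*

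$$E_{t+1}(y')\le E_t(y')-c_2(s_t^2+\gamma d_t^2).$$

*Proof.* Put $\ell(F)=\mathcal L_1(FF^\top,y_t)-p_\star$, and consider one inner step $F^+=F-\eta g$. Since $\mathcal L_1$ is quadratic in $X$ with gradient $\hat Z$,

$$\ell(F)+\tfrac12\|R\|^2=\langle\hat Z,FF^\top-\pi(F)\pi(F)^\top\rangle=\tfrac12\langle g,\Delta\rangle-\tfrac12\langle\omega+R,J\Delta\rangle.$$

Pairing the formula for $g$ in (4) with $P\Delta$, we obtain

$$\tfrac12\langle g,\Delta+P\Delta\rangle=\ell(F)+\tfrac12\|R\|^2+\langle\hat Z\Delta,P\Delta\rangle+\tfrac12\langle\omega+R,J(I-P)\Delta\rangle.$$

Here $\langle Z^\flat\Delta,P\Delta\rangle=\langle Z^\flat P\Delta,P\Delta\rangle\ge0$ and $J_0(I-P)=0$. By (6), the last two terms sum to at least $-O(\epsilon d\sigma)$.

Let $\chi=\pi(F^+)-\pi(F)$, so that $\Delta^+=\Delta-\eta g-\chi$. By (7), $\|\chi\|\lesssim\epsilon\sigma$. Since $\Delta$ is normal to $\mathcal M$ and $\chi$ is a chord of $\mathcal M$, we have $|\langle\Delta,\chi\rangle|\lesssim d\|\chi\|^2$. Together with (6), this shows that $\chi$ contributes $O(\epsilon\sigma^2)$ to $\phi(F^+)$. Consequently,

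$$\frac{\phi(F^+)-\phi(F)}\eta\le-\ell(F)-\tfrac12\|R\|^2+\tfrac\eta2\|g\|^2+O(\epsilon d\sigma+\epsilon\sigma^2).$$

The Hessian bound gives

$$\ell(F^+)\le\ell(F)-\eta\big(1-\tfrac\eta2\|H_0\|_{\rm op}-O(\epsilon)\big)\|g\|^2\le\ell(F).$$

Add these inequalities, and use $\eta\|H_0\|_{\rm op}<1$ and Young's inequality. For a constant $c_3>0$,

$$\frac{\phi(F^+)-\phi(F)}\eta+\ell(F^+)\le-c_3s^2+O(\epsilon^2d^2).$$

Now average over the $K$ inner steps. By monotonicity of $\ell$ and (9), there is $c_4>0$ with

$$\frac{\phi(F_{t+1})-\phi(F_t)}{K\eta}+\ell(F_{t+1})\le-c_4s_t^2+O(\epsilon^2d_t^2).$$

The multiplier update and (1) give

$$\tfrac12\|y_{t+1}-y'\|^2-\tfrac12\|y_t-y'\|^2=\ell(F_{t+1})-\langle Z(y'),F_{t+1}F_{t+1}^\top\rangle.$$

Therefore

$$E_{t+1}(y')-E_t(y')\le-c_4s_t^2-\gamma\|QF_{t+1}\|^2+O(\epsilon^2d_t^2).$$

Finally, $d_t^2\lesssim\|QF_{t+1}\|^2+s_t^2$ by (5) and (9). The claim follows for large $c_1$. ∎

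### 4.2 The linearized iteration

At $\bar z=(\bar F,\bar y)\in\mathcal M\times\mathcal Y$, put $\bar Z=Z(\bar y)$, $\bar J=J_{\bar F}$ and $H\xi=2\bar Z\xi+\bar J^*\bar J\xi$. The derivative $T=D\Psi(\bar z)$ is

$$T(\xi,w)=(\xi^+,\,w-\bar J\xi^+),\qquad\xi^+=\xi-\eta\sum_{k<K}(I-\eta H)^k(H\xi-\bar J^*w).\tag{12}$$

The matrix $\bar Z$ may be indefinite.

**Lemma 4.** *Let $\bar z\in(\mathcal M\times\mathcal Y)\cap\mathcal U_\epsilon$ with $\epsilon$ small. Then $T$ has no eigenvalue of modulus one other than $1$, and*

$$\|v\|\lesssim\operatorname{dist}(v,\operatorname{range}(T-I))\qquad\text{for all }v\in\ker(T-I).\tag{13}$$

*In particular, $T$ has no nontrivial Jordan block at $1$.*

*Proof.* We have $H=H_0+O(\epsilon)$, so $0\prec I-\eta H\prec2I$. Let $W$ be the inverse of $\eta\sum_{k<K}(I-\eta H)^k$. Its eigenvalues lie between two positive constants. It commutes with $H$, and $W^{-1}H=I-(I-\eta H)^K$, so $H\preceq W$. Lemma 1 also gives $\|w\|\lesssim\|\bar J^*w\|$ on $\operatorname{range}\bar J=\mathcal N^\perp$.

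Suppose $(\xi,w)$ is a complex eigenvector with eigenvalue $\mu\ne1$ and $|\mu|=1$. Then

$$(\mu-1)W\xi+H\xi=\bar J^*w,\qquad\bar J\xi=(\bar\mu-1)w.\tag{14}$$

Thus $\xi\ne0$, and we normalize $\|\xi\|=1$. Put $a=\langle\xi,W\xi\rangle\gtrsim1$ and $h=\langle\xi,H\xi\rangle\le a$. The Hermitian product of the first equation with $\xi$ gives

$$(\mu-1)(a-\|w\|^2)+h=0.$$

If $\mu=-1$, then $2a=h+\frac12\|\bar J\xi\|^2\le\frac32h+O(\epsilon)$, since $\bar Z\succeq-O(\epsilon)I$. This contradicts $h\le a$.

If $\mu$ is not real, then $h=0$ and $\|w\|^2=a\gtrsim1$. From $h=0$ we get $\langle\xi,H_0\xi\rangle\lesssim\epsilon$, hence $\|H\xi\|+\|\bar J\xi\|\lesssim\sqrt\epsilon$. Then (14) gives first $|\mu-1|\lesssim\sqrt\epsilon$ and then $\|w\|\lesssim\|\bar J^*w\|\lesssim\sqrt\epsilon$. This is again a contradiction.

For (13), write $v=(\xi,u+w)$ with $u\in\mathcal N$ and $w\in\mathcal N^\perp$. Then $\bar J\xi=0$ and $H\xi=\bar J^*w$. Applying the map (8) shows that $\|w\|\lesssim\epsilon\|\xi\|$. Define $v'=(W\xi-\bar J^*w,\ u-w)$.

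Any $(p,q)=(T-I)(\xi',w')$ satisfies $Wp=-H\xi'+\bar J^*w'$ and $q=-\bar J(\xi'+p)$. Hence

$$\langle v',(p,q)\rangle=-\langle w,\bar J\xi'\rangle-\langle w,\bar Jp\rangle+\langle w,\bar J(\xi'+p)\rangle=0.$$

So $v'$ is orthogonal to $\operatorname{range}(T-I)$. Also $\|v'\|\lesssim\|v\|$ and

$$\langle v',v\rangle=\langle\xi,W\xi\rangle+\|u\|^2-\|w\|^2\gtrsim\|v\|^2.$$

This proves (13). ∎

The next lemma is a discrete form of a familiar dichotomy for differential inequalities; compare [14].

**Lemma 5.** *Let $T$ be as in Lemma 4. Suppose nonzero vectors $v_t\to0$ satisfy $v_{t+1}=Tv_t+o(\|v_t\|)$. Then either $v_t\to0$ linearly, or $\operatorname{dist}(v_t,\ker(T-I))=o(\|v_t\|)$.*

*Proof.* Split $v_t$ along the spectral subspaces of $T$ for moduli less than, equal to, and greater than one. The middle subspace is $\ker(T-I)$. In adapted norms, the sizes of the three components satisfy, for some $\theta\in(0,1)$,

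$$a^-_{t+1}\le\theta a^-_t+o(\|v_t\|),\qquad a^0_{t+1}=a^0_t+o(\|v_t\|),\qquad a^+_{t+1}\ge\theta^{-1}a^+_t-o(\|v_t\|).$$

Fix $\tau>0$. If $a_t^+\ge\tau(a_t^-+a_t^0)$ at a sufficiently large $t$, this inequality persists and $a_t^+$ grows geometrically. That is impossible, so $a_t^+=o(a_t^-+a_t^0)$.

If $a_t^0\le a_t^-$ for all large $t$, then $a^-_{t+1}\le(\theta+o(1))a_t^-$, and the convergence is linear. Otherwise $q_t=a_t^-/a_t^0<1$ at arbitrarily large times. At such times $q_{t+1}\le\theta q_t+o(1)$. So $q_t<1$ eventually persists, and $q_t\to0$. ∎

### 4.3 Linear convergence of every run

**Proposition 3.** *There are constants $\beta\ge1$ and $\Lambda,\delta_0>0$ with the following property. Let $0<\delta\le\delta_0$, and suppose $y^\circ\in\mathcal Y$ satisfies*

$$Z(y^\circ)\succeq\Lambda\delta^2Q,\qquad\|Z(y^\circ)-Z^\flat\|\le\delta.$$

*If $\|F_0-F_\star\|\le\delta$ and $\|y_0-y^\circ\|\le\delta$, then the iterates stay in $\mathcal U_{\beta\delta}$ and converge linearly to a point of $\mathcal M\times\mathcal Y$.*

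*Proof.* Put $\epsilon=\beta\delta$, $\gamma=\Lambda\delta^2$ and $E_t=E_t(y^\circ)$. We choose $\beta$ in Step 1 and $\Lambda\ge c_1\beta^2$ in Step 4. We then choose $\delta_0$ so that $\epsilon$ is small and $\gamma\le1$. Hidden constants do not depend on these choices.

*Step 1: convergence.* We have $E_0\lesssim\delta^2$. If $z_0,\dots,z_t\in\mathcal U_\epsilon$, Lemma 3 gives

$$d_{t+1}+\|y_{t+1}-y^\circ\|\lesssim\delta,\qquad\sum_{j\le t}\sigma_j^2\lesssim\sum_{j\le t}(s_j^2+\gamma d_j^2)\lesssim\delta^2.$$

By (10), the total movement of $\pi(F_j)$ up to time $t+1$ is $O(\delta^2/\epsilon)=O(\delta)$. Hence $\|F_{t+1}-F_\star\|+\|Z(y_{t+1})-Z^\flat\|\lesssim\delta$. The same bound holds at time $0$. Taking $\beta$ larger than the hidden constant, induction keeps all iterates in $\mathcal U_\epsilon$.

It follows that $\pi(F_t)$ converges and $\sum_t(s_t^2+d_t^2)<\infty$. By (6), $\omega_t\to0$, and by (11), $P_{\mathcal N}y_t$ converges. Thus $z_t\to\bar z\in(\mathcal M\times\mathcal Y)\cap\mathcal U_\epsilon$.

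*Step 2: a sublinear run takes very short steps.* Suppose the convergence is not linear. Put $e_t=\|z_t-\bar z\|$ and $v_t=z_{t+1}-z_t$. The vectors $v_t$ are nonzero, do not converge linearly, and satisfy $v_{t+1}=Tv_t+o(\|v_t\|)$. Lemma 5 gives $\operatorname{dist}(v_t,\ker(T-I))=o(\|v_t\|)$.

The point $z_t-(\Delta_t,\omega_t)$ is fixed by $\Psi$ and lies within $O(e_t)$ of $\bar z$. Hence

$$v_t=(T-I)(\Delta_t,\omega_t)+O\big(e_t(d_t+\|\omega_t\|)\big).$$

By (13), $\|v_t\|\lesssim e_t(d_t+\|\omega_t\|)$ for large $t$. Combining this with (6) and (9), we get for large $t$

$$d_t\le e_t\le\epsilon,\qquad s_t\lesssim e_td_t,\qquad\|P\Delta_t\|+\|\omega_t\|\lesssim\epsilon d_t.\tag{15}$$

How large $t$ must be depends on the run, but the hidden constants do not.

*Step 3: an almost conserved quantity.* Put

$$u_t=P_{\mathcal N}(y_t-\bar y),\qquad G_t=\frac{d_t^2}{4K\eta}+\frac12\|u_t\|^2.$$

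We claim that, for large $t$,

$$|G_{t+1}-G_t|\lesssim\epsilon e_td_t^2.\tag{16}$$

Evaluate $\Delta,J,R,g,\hat Z$ at any inner point $(F_{t,k},y_t)$. By (4), (9) and (15),

$$\|\Delta-\Delta_t\|+\|g\|+\|R\|+\|J\Delta\|\lesssim e_td_t,\qquad\|J-\bar J\|_{\rm op}+\|\hat Z-\bar Z\|\lesssim e_t.$$

Since $\hat Z=\bar Z-\mathcal A^*(u_t+\omega_t+R)$, (4) gives

$$\tfrac12\langle g,\Delta\rangle=\langle\bar Z\Delta,\Delta\rangle-\langle u_t,\mathcal A(\Delta\Delta^\top)\rangle-\big\langle\omega_t+R,\ \mathcal A(\Delta\Delta^\top)+\tfrac12J\Delta\big\rangle.\tag{17}$$

The last term is $O(\epsilon e_td_t^2)$.

To bound the first term, let $\Pi=P_{\ker\bar J}$ and $\Delta'=\Delta-\Pi\Delta$, and define the self-adjoint operator $B\xi=\Pi(\bar Z\,\Pi\xi)$. The nonzero singular values of $\bar J$ are bounded below, so $\|\Delta'\|\lesssim\|\bar J\Delta\|\lesssim e_td_t$. Also $\|\bar Z\Delta\|\lesssim\|P\Delta\|+\epsilon\|\Delta\|\lesssim\epsilon d_t$. Therefore

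$$\langle\bar Z\Delta,\Delta\rangle=\langle B\Delta,\Delta\rangle+2\langle\bar Z\Delta,\Delta'\rangle-\langle\bar Z\Delta',\Delta'\rangle=\langle B\Delta,\Delta\rangle+O(\epsilon e_td_t^2).$$

Apply $\Pi$ to the formula for $g$ in (4) and use $\Pi\bar J^*=0$. This gives $\|B\Delta\|\lesssim e_td_t$. With $B^\dagger$ the pseudoinverse,

$$|\langle B\Delta,\Delta\rangle|\le\|B^\dagger\|_{\rm op}\|B\Delta\|^2\lesssim\|B^\dagger\|_{\rm op}e_t^2d_t^2.$$

The operator $B$ depends on the run but not on $t$, so $\|B^\dagger\|_{\rm op}e_t\le\epsilon$ for large $t$. Thus (17) becomes

$$\tfrac12\langle g,\Delta\rangle=-\langle u_t,\mathcal A(\Delta_t\Delta_t^\top)\rangle+O(\epsilon e_td_t^2).$$

The squared distance to $\mathcal M$ is smooth near $F_\star$, with gradient $2\Delta$. Each inner step changes it by $-2\eta\langle g,\Delta\rangle+O(\|g\|^2)$. Summing over the inner steps,

$$\frac{d_{t+1}^2-d_t^2}{4K\eta}=\langle u_t,\mathcal A(\Delta_t\Delta_t^\top)\rangle+O(\epsilon e_td_t^2).$$

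On the other hand, (11) gives

$$\tfrac12\|u_{t+1}\|^2-\tfrac12\|u_t\|^2=-\langle u_t,\mathcal A(\Delta_t\Delta_t^\top)\rangle+O(e_t^2d_t^2).$$

Adding the last two displays proves (16).

*Step 4: contradiction.* Since $e_t\to0$ and the run is not eventually constant, there are arbitrarily large $t$ with $e_t=\sup_{j\ge t}e_j>0$. Fix one, and let $S=\sum_{j\ge t}d_j^2$. Lemma 3 and Step 1 give

$$\gamma S\lesssim E_t-\lim_jE_j=\frac{\phi(F_t)}{K\eta}+\tfrac12\langle y_t-\bar y,\ y_t+\bar y-2y^\circ\rangle\lesssim\epsilon e_t.$$

Since $G_j\to0$, summing (16) gives $G_t\lesssim\epsilon e_tS$. Summing (10) and using (15) gives $\|\pi(F_t)-\bar F\|\lesssim\epsilon S$. As $\epsilon^2\le\gamma$, we conclude that

$$\begin{aligned}
e_t&\le d_t+\|\omega_t\|+\|u_t\|+\|\pi(F_t)-\bar F\|\\
&\lesssim\sqrt{\epsilon e_tS}+\epsilon S\ \lesssim\ \frac{\epsilon}{\sqrt\gamma}\,e_t=\frac\beta{\sqrt\Lambda}\,e_t.
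\end{aligned}$$

This is impossible when $\Lambda$ is large enough. Hence the convergence is linear. ∎

### 4.4 Limits that are not strictly complementary

The next lemma does not assume that a strictly complementary pair exists. Its proof adapts the center-stable manifold argument [15] used to show avoidance of strict saddles [11]. Our exceptional limits need not have an unstable direction, so we first rescale the error by a geometric sequence. The direction $qa^\top$ below also appears in [4].

**Lemma 6.** *Let $r>r_\star$, and suppose (3) holds for some $y^\flat$. The starts from which (ALM-GD) converges linearly to a point of $\mathcal M\times(\mathcal Y\setminus\mathcal Y_{\rm sc})$ form a Lebesgue null set.*

*Proof.* Let $N=nr+m$ and $p=\dim(\mathcal M\times\mathcal Y)$. Fix $\bar z\in\mathcal M\times(\mathcal Y\setminus\mathcal Y_{\rm sc})$.

*Counting stable directions.* The matrix $\bar Z$ has an eigenvector $q\perp\operatorname{range}V$ with eigenvalue $\mu\le0$. Since $r>r_\star$, there is $a\ne0$ with $\bar Fa=0$. For $\xi=qa^\top$ we have $\bar J\xi=0$, and (12) gives

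$$T(\xi,0)=(1-2\eta\mu)^K(\xi,0).$$

This eigenvalue is at least one. The eigenvector is not tangent to $\mathcal M\times\mathcal Y$, and $T$ is the identity on the tangent space. So $T$ has at most $N-p-1$ eigenvalues in the open unit disc, counted with multiplicity.

*Rescaling.* Let $\psi$ parametrize $\mathcal M\times\mathcal Y$ near $\bar z=\psi(0)$. For rational $\theta\in(0,1)$, define the smooth map

$$\Theta(\zeta,\alpha,x)=\Big(\zeta,\ \theta\alpha,\ \theta^{-1}\!\int_0^1D\Psi(\psi(\zeta)+\tau\alpha x)\,x\,d\tau\Big)$$

near the origin of $\mathbb R^p\times\mathbb R\times\mathbb R^N$. If a run satisfies $z_t=\psi(\zeta)+\theta^tx_t$ with $x_t\to0$, then $(\zeta,\theta^t,x_t)$ is an orbit of $\Theta$ converging to $(\zeta,0,0)$.

The map $\Theta$ fixes the origin, with derivative $\operatorname{diag}(I,\theta,T/\theta)$ there. Let $\mathcal E^{cs}$ and $\mathcal E^u$ be the spectral subspaces of this derivative for moduli at most one and greater than one. Then $\mathcal E^{cs}$ contains the $\alpha$-axis and has dimension at most $p+1+(N-p-1)=N$.

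Use adapted norms, and take a small bounded convex open neighborhood $\mathcal O$ of the origin. Consider two orbits that stay in $\mathcal O$. If the $\mathcal E^u$-component of their difference exceeded the $\mathcal E^{cs}$-component, this would persist and the difference would grow geometrically. Hence the points whose orbits stay in $\mathcal O$ form a Lipschitz graph over a subset of $\mathcal E^{cs}$.

Each slice $\alpha=\theta^t$ of this graph is a Lipschitz image of a subset of $\mathbb R^{N-1}$. Its image under $(\zeta,\alpha,x)\mapsto\psi(\zeta)+\alpha x$ is therefore null.

*Covering and pulling back.* For each $\theta$, countably many of the sets $\{\psi(\zeta):(\zeta,0,0)\in\mathcal O\}$ cover $\mathcal M\times(\mathcal Y\setminus\mathcal Y_{\rm sc})$. A linearly convergent run has error $o(\theta^t)$ for some rational $\theta<1$. So there is a single null set $\mathcal B$ that every run in the statement visits.

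Finally, $\Psi$ is a composition of polynomial maps whose Jacobian determinants are not identically zero. The multiplier step has determinant one, and by (3) the gradient step has nonzero determinant at $(F_\star,y^\flat)$. Such maps are local diffeomorphisms off a null set, so they pull null sets back to null sets. Thus $\bigcup_{t\ge0}\Psi^{-t}(\mathcal B)$ is null. ∎

### 4.5 Proof of Theorem 2

Fix $y_\star\in\mathcal Y_{\rm sc}$, and note that $\|J_0\|_{\rm op}^2\le4\|\mathcal A\|_{\rm op}^2\|X_\star\|_{\rm op}$.

*Part 1 in setting (A).* Rescale to $\rho=1$ and take $Z^\flat=Z(y^\flat)$. Then (3) gives $\eta\|H_0\|_{\rm op}<1$. Choose $\lambda>0$ with $Z(y_\star)\succeq\lambda Q$, and put

$$y^\circ=(1-\tau)y^\flat+\tau y_\star,\qquad\tau=\Lambda\delta^2/\lambda.$$

For small $\delta$, we have $Z(y^\circ)\succeq\Lambda\delta^2Q$, $\|y^\circ-y^\flat\|\le\delta/2$ and $\|Z(y^\circ)-Z^\flat\|\le\delta$. Proposition 3 applies with $c=\delta/2$.

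*Part 1 in setting (B).* The rescaled problem has cost $C/\rho$ and stepsize $\kappa$. Take $Z^\flat=0$. The constants of Proposition 3 do not depend on the cost, so they do not depend on $\rho$. Choose $\lambda>0$ with $Z(y_\star)\succeq\lambda Q$ in the original problem, and put

$$y^\circ=y_\star/\rho,\qquad\delta=\sqrt{\lambda/(\Lambda\rho)}.$$

The rescaled slack is $Z(y_\star)/\rho\succeq\Lambda\delta^2Q$. For large $\rho$, its norm is at most $\delta$, and $\delta\le\delta_0$. The proposition covers all starts with $\|F_0-F_\star\|\le\delta$ and $\|y_0-y_\star\|\le\rho\delta$, as required.

*Part 2.* Combine part 1 with Lemma 6. In setting (B), condition (3) holds with $y^\flat=y_\star$ for large $\rho$.

*Part 3.* Apply Theorem 1 with $\mathcal C$ a compact neighborhood of $\bar y$ in $\mathcal Y_{\rm sc}$. The resulting tube contains $y_t$ for all large $t$.

*Part 4.* In the rescaled setting (A), the iterates stay in $\mathcal U_\epsilon$, and we may take $\epsilon$ as small as we like. By (6), the point $y_t'=y_t-\omega_t\in\mathcal Y$ has $Z(y'_t)=Z^\flat+O(\epsilon)$. Since $y^\flat\in\mathcal Y_{\rm sc}$, we get $Z(y_t')\succeq\gamma_0Q$ for a fixed $\gamma_0\in(0,1]$. In particular, $\bar y\in\mathcal Y_{\rm sc}$.

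Put $D_t=E_t(y_t')=\min_{y'\in\mathcal Y}E_t(y')$. This is comparable to

$$d_t^2+\|\omega_t\|^2=\operatorname{dist}^2(z_t,\mathcal M\times\mathcal Y),$$

and $D_t\lesssim s_t^2+d_t^2$ by (6). Lemma 3 now gives $D_{t+1}\le\theta^2D_t$ for a fixed $\theta<1$. Since $\Psi$ is locally Lipschitz and fixes $\mathcal M\times\mathcal Y$, we have $\|z_{t+1}-z_t\|\lesssim\sqrt{D_t}$. Summing the steps completes the proof. ∎

### 4.6 Sensitivity of assumptions in Theorem 2

**Proposition 4 (Necessity of strict complementarity).** *Let $r>r_\star$, and suppose (3) holds for some dual solution $y^\flat$. The following are equivalent.*

1. *(P) and (D) have a strictly complementary pair.*
2. *From a set of starts that is not Lebesgue null, (ALM-GD) converges linearly to some $(\bar F,\bar y)$ such that $\bar F\bar F^\top$ is a maximum-rank solution of (P) and $\bar y$ solves (D).*

*Proof.* Theorem 2 shows that the first statement implies the second. If the first fails, then $\mathcal Y_{\rm sc}$ is empty, and Lemma 6 shows that the second fails. ∎

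**Primal localization.** Some restriction on $F_0$ is needed. Section 4.3 of [5] constructs a primal simple SDP, a multiplier, and a feasible nonoptimal factor that locally minimizes the subproblem. This factor and multiplier form a fixed point of (ALM-GD).

**Uniformity of the rate.** Part 4 does not extend to every dual solution. Take the SDP of Proposition 2 with $n=r=2$ and $y^\flat=0$. Start from $F_0=\operatorname{diag}(1,f_0)$ and $y_0=\operatorname{diag}(0,-\zeta_0)$, with $f_0,\zeta_0>0$ small. The iterates keep this form, and each gradient step multiplies $f$ by $1-2\eta(\zeta_t+\rho f^2)$. Since $y_0\in\mathcal Y_{\rm sc}$, part 4 applied at $y_0$ gives $\zeta_t\le2\zeta_0$ for all $t$ when $f_0$ is small enough. The asymptotic rate is then at least $(1-4\eta\zeta_0)^K$, which tends to one as $\zeta_0\to0$.

## 5 Conclusions

The subproblems of a primal simple SDP inherit its regularity on a tube of width of order $\min\{\rho,\sqrt\rho\}$, and this order cannot be improved. The complete method needs less than its subproblems do. With a fixed number of gradient steps per multiplier update and a primal start near a maximum-rank solution, it converges linearly whenever a strictly complementary pair exists. With one extra column, it finds such a pair from almost every admissible start. It remains open to bound the complementarity gap of the selected pair, and hence the rate, with high probability over a random start.
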